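# Benign Autoencoders Can Discard Flat Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benign autoencoder maximizes the expected score $W$ of its reconstructions. Malamud, Xu and Didisheim bound its latent dimension by the number of *non-negative* eigenvalues of the Hessian of $W$. We show that zero eigenvalues need not be counted. If $W$ is real analytic, or more generally $C^2$ and tame, and the data have a density, then some optimal autoencoder has latent dimension at most the largest number of *strictly positive* eigenvalues near its reconstruction. For every such score, the resulting worst-case bound is exact. A topological version of the bound holds for non-smooth and discontinuous tame scores. Tameness cannot be replaced by smoothness: a $C^\infty$ score on $\mathbb R^L$ with at most one positive eigenvalue everywhere can force $L-1$ latent dimensions.

## 1 Introduction

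Generative models usually pass their data through a narrow latent space, whose width is a basic design choice. Malamud, Xu and Didisheim (2022), henceforth MXD, derive this width from an optimization problem. Given data $X\in\mathbb R^L$ and a score $W$, they choose a code $Z$ to maximize $\mathbb E[W(\mathbb E[X|Z])]$.

Let $n_+(a)$ and $n_0(a)$ be the numbers of strictly positive and of zero eigenvalues of $D^2W(a)$. The main theorem of MXD (their Theorem 4.1) places the optimal reconstructions, locally, on a Lipschitz manifold of dimension at most $\sup(n_++n_0)$. Their exact dimension formula requires a non-degenerate Hessian. Degeneracy is common, however. If a discriminator sees an image through $r$ linear features, then $n_0\ge L-r$. If the score is minus a squared constraint violation, then $n_0\geq L-1$ on the constraint surface, which is where the reconstructions would like to be. In both cases the bound predicts almost no compression.

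In this paper we remove $n_0$ from the bound for *tame* scores, a class containing all real-analytic functions and the usual neural networks. We construct an optimal autoencoder whose latent dimension $d$ at the reconstruction $A$ satisfies
$$n_+(A)\ \le\ d\ \le\ \limsup_{b\to A}n_+(b).$$
Here $d$ is the codimension of the pool of data points that share a code. The two sides agree on an open dense set. For analytic scores, the reconstructions in that set can be placed on manifolds of dimension exactly $n_+$.

One might try to break ties by subtracting $\varepsilon|a|^2$ from $W$ and letting $\varepsilon\to0$. That argument would apply to every smooth score, and we show that the conclusion is false for smooth scores. Our proof instead combines convex duality with o-minimal geometry and Morse theory.

## 2 Background

The problem is an instance of Bayesian persuasion (Kamenica and Gentzkow, 2011) with a payoff that depends on the posterior mean. The link between Hessian signature and dimension appears in Tamura (2018) for quadratic scores and Gaussian data. It is developed for general scores by Malamud, Cieslak and Schrimpf (2021), Malamud and Schrimpf (2021) and MXD. Kramkov and Xu (2022) and Kramkov and Sîrbu (2023) give a finer theory for non-degenerate quadratic scores.

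A second line of work does not use the Hessian. Extending Dworczak and Martini (2019), Dworczak and Kolotilin (2024) show that a convex price function divides the data into convex cells. A single cell may contain infinitely many posterior means. Kleiner, Moldovanu, Strack and Whitmeyer (2024) study finitely supported extreme distributions of posterior means. Wang (2026) characterizes extreme distributions, under a boundary condition, through the convex paving of De March and Touzi (2019). These results describe the means within a cell. They do not determine the dimension of the cells from $W$.

We borrow several ideas. The induction in Appendix E is a form of facial reduction (Borwein and Wolkowicz, 1981). Caravenna and Daneri (2010) proved that Lebesgue measure has conditional densities on the faces of a convex function. We need more precise information, and obtain it from the generic regularity of tame problems, in the spirit of Bolte, Daniilidis and Lewis (2011). The Morse-theoretic argument in Appendix C follows the pattern of Andreotti and Frankel (1959).

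## 3 Preliminaries on Latent Dimensions

The data $X$ have law $p$ on an open convex set $\mathcal X\subset\mathbb R^L$. An *autoencoder* is a possibly randomized code $Z$ together with the reconstruction $A=\mathbb E[X|Z]$. Its *posterior* $\rho$ is the conditional law of $X$ given $Z$. We write $\bar\rho$ for the mean of $\rho$, $\operatorname{aff}\rho$ for the affine hull of its support, and $\dim\rho$ for the dimension of that hull.

**Definition 1 (Latent dimension).** The *latent dimension* at a code is $d=L-\dim\rho$. A posterior is *diffuse* if it has a density with respect to Lebesgue measure on $\operatorname{aff}\rho$; point masses are included. An autoencoder is diffuse if almost all its posteriors are.

A diffuse autoencoder thus retains $d$ linear measurements of $X$ exactly and leaves a density in the other $L-d$ directions. A smooth submersion $\mathcal X\to\mathbb R^d$ with convex fibers is an example. This is the fiber bundle picture of MXD, with $d$ the dimension of the base. Diffuseness matters for upper bounds, since a posterior on just $L+1$ points can have $d=0$.

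We also measure dimension on the decoder's side. A measure is *$j$-rectifiable* if it is absolutely continuous with respect to Hausdorff measure $\mathcal H^j$ and is carried by countably many Lipschitz images of $\mathbb R^j$. Such a measure is carried by countably many $j$-dimensional $C^1$ manifolds and vanishes on sets of smaller dimension.

## 4 Optimal Encoders for Degenerate Scores

An autoencoder is *optimal* if it maximizes $\mathbb E[W(A)]$.

**Assumption 4.1.** The law $p$ has a density and a finite mean. The score $W:\mathcal X\to\mathbb R$ is upper semicontinuous, and $|W|\le\Phi$ for a convex $\Phi:\mathcal X\to\mathbb R$ with $\mathbb E[\Phi(X)]<\infty$.

**Definition 2 (Tame score).** $W$ is *tame* if its restriction to each compact polytope in $\mathcal X$ is definable in an o-minimal expansion of the real field.

Real-analytic functions are tame. So are finite compositions of polynomials, quotients, $\exp$, $\log$, maxima and threshold functions (see van den Dries and Miller, 1996). This covers networks with ReLU, sigmoid and softmax layers.

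### 4.1 Examples

**Constraint Penalties.** Let $W=-f^2$ with $f(a)=a^\top Sa-1$, where $S$ has $L/2$ positive and $L/2$ negative eigenvalues. Then $D^2W=-2\nabla f\nabla f^\top-4fS$. On $\{f=0\}$ we have $n_++n_0=L-1$, while $n_+\le L/2$ everywhere. Theorem 4.2 lowers the bound from $L-1$ to $L/2$.

**Non-Smooth Regularizers.** Subtract an $\ell_1$ or total variation penalty from an analytic score with $n_+\le k$. The result is not smooth, but Theorem 4.2 and Proposition C.1 still give latent dimension at most $k$.

### 4.2 Solution

We first count convex directions without using derivatives.

**Definition 3 (Benign index).** Let $w$ take values in $[-\infty,\infty)$, and let $B\subset\mathbb R^d$ be a closed ball centered at $0$. A *benign $d$-disc centered at $a$* is a pair of continuous maps $\sigma:B\to\{w>-\infty\}$ and $\pi:\mathbb R^L\to\mathbb R^d$ with $\sigma(0)=a$ and $\pi(\sigma(y))=y$, such that
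$$w(b)<\sum_i\alpha_i\,w(\sigma(y_i))\tag{1}$$
for every finite convex combination $b=\sum_i\alpha_i\sigma(y_i)$ with positive weights, $\pi(b)=0$, and some $y_i\ne0$.

The *benign index* $\kappa_w(a)$ is the largest $d$ such that $a$ lies in the closure of the set of centers of benign $d$-discs. It is $0$ if there is no such $d$.

The index is upper semicontinuous. It is local, because discs can be shrunk, and it is at most $L$, because $\sigma$ is injective. For $W\in C^2$, let $\mathcal R$ be the open dense set on which $n_+$ is locally constant. It contains every point near which the Hessian has constant rank. The following is our main result.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $W$ be tame.*

*(i) There is a diffuse optimal autoencoder with $d\le\kappa_W(A)$ almost surely.*

*(ii) If $W\in C^2$, then $\kappa_W(a)=\limsup_{b\to a}n_+(b)$, and every optimal autoencoder has $d\ge n_+(A)$. Hence the autoencoder in (i) satisfies*
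$$n_+(A)\le d\le\limsup_{b\to A}n_+(b).\tag{2}$$
*In particular, $d\le\sup_Qn_+$ on $\{A\in Q\}$ for every open $Q$, and $d=n_+(A)$ on $\{A\in\mathcal R\}$.*

*(iii) If $W\in C^2$, then for every optimal autoencoder and every $j$, the law of $\nabla W(A)$ on the event $\{n_+(A)=j\}$ is $j$-rectifiable.*

*(iv) If $W$ is real analytic, the autoencoder in (i) can be chosen so that, for every $j$, the law of $A$ on the event $\{A\in\mathcal R,\ n_+(A)=j\}$ is $j$-rectifiable.*

The inequality $d\ge n_+(A)$ is due to MXD. It shows that our upper bound cannot be improved for any score.

**Corollary 4.3 (Exact compressibility dimension).** *Let $W$ be tame and $C^2$. The least $k$ such that every density compactly supported in $\mathcal X$ admits a diffuse optimal autoencoder with $d\le k$ is $\max_{\mathcal X}n_+$.*

The qualifications in Theorem 4.2 are needed. The upper bound cannot hold for all optimizers, as $W=0$ shows. The limsup cannot be replaced by $n_+(A)$ (Section G.1). Outside $\mathcal R$, a linear encoder into $\mathbb R^2$ can be optimal while the optimal reconstructions form a fractal of larger dimension (Section G.2). Finally, smoothness does not substitute for tameness.

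**Theorem 4.4.** *For every $L\ge3$ there are a score $W\in C^\infty(\mathbb R^L)$ with $n_+\le1$ everywhere, and a bounded, compactly supported density, such that every optimal autoencoder has $d\ge L-1$ almost surely.*

## 5 Discussion

**Limitations.** Our upper bound concerns a suitably chosen, possibly randomized, optimizer. The weaker bound of MXD applies to all optimizers. Parts (iii) and (iv) give countably many manifolds rather than one. For non-smooth scores, the benign index is only an upper bound and can overcount at convex kinks.

**Conclusion.** For tame, twice differentiable scores, the bottleneck width needed for exact optimality is the maximal number of strictly convex directions. A flat direction has to be retained only when strictly convex directions appear arbitrarily close by.

# Appendix

## A Outline of the Proof

- Appendix B restates the problem in terms of posteriors and constructs a convex price function.
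- Appendix C computes the benign index of a $C^2$ score.
- Appendix D is the main step. Revealing the face of the price function that contains $X$ costs $j$ dimensions, where $j$ is the codimension of the face, and lowers the index by at least $j$.
- Appendix E solves the problem that remains inside a face, by induction.
- Appendix F proves Theorem 4.2, and Appendix G gives the counterexamples.

## B Splittings and Duality

A *splitting* of $p$ is a probability distribution $\tau$ on probability measures with $\int\rho\,\tau(d\rho)=p$. Autoencoders correspond to splittings, with value $\int W(\bar\rho)\,\tau(d\rho)$. Write $\mu\preceq p$ if $\int f\,d\mu\le\int f\,dp$ for all finite convex $f$. By Strassen (1965), the possible laws of $A$ are exactly the $\mu\preceq p$. We often use that the mean of a measure carried by a convex set lies in that set. Relative interiors are denoted by $\operatorname{ri}$.

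We will refine splittings one posterior at a time. By the Jankov–von Neumann selection theorem, if almost every posterior has a splitting meeting a Borel requirement, then these splittings can be chosen measurably and combined. All our requirements are Borel. In particular, a compactly supported $\rho$ is diffuse exactly when its convolution with the standard Gaussian on the kernel of its covariance matrix has a density. Having a density is a Borel property (Dubins and Freedman, 1964).

**Lemma B.1.** *Let $\rho$ be a probability measure on $\mathcal X$ with mean $a$.*

*(a) There is $\delta>0$ such that every law on $\operatorname{aff}\rho\cap B_\delta(a)$ with mean $a$ is the law of the means of a splitting of $\rho$ into measures equivalent to $\rho$.*

*(b) $\rho$ is a countable mixture of measures with mean $a$ and compact support in $\mathcal X$.*

*Proof.* (a) Consider $h\mapsto\int xh\,d\rho$ on bounded $h$ with $\int h\,d\rho=0$. A vector $v$ is orthogonal to the range exactly when $v\cdot x$ is $\rho$-a.e. constant. So the range is $\operatorname{aff}\rho-a$. Take a linear right inverse $y\mapsto h_y$. For small $y$, the measure $(1+h_y)\rho$ is equivalent to $\rho$ and has mean $a+y$. These measures average to $\rho$ when $y$ averages to zero.

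(b) Let $\rho'\le\rho$ be non-zero with $\int(x-a)\,d\rho'=0$. The means of the probability measures $h\rho'$, with $h\ge0$ bounded and compactly supported in $\mathcal X$, form a convex set $M$. If $a\notin M$, some function $v\cdot(x-a)$ is non-negative and not identically zero on $M$. It is then non-negative $\rho'$-a.e., hence zero $\rho'$-a.e., a contradiction. So $\rho'$ dominates a non-zero compactly supported measure with barycenter $a$.

Subtract such measures from $\rho$ repeatedly, each time taking at least half the supremum of the available masses. The masses tend to zero, so nothing remains. ∎

**Lemma B.2.** *Under Assumption 4.1 an optimal autoencoder exists.*

*Proof.* The set $\{\mu\preceq p\}$ is weakly compact, and its members are carried by $\mathcal X$. By Jensen's inequality, $\int(\Phi-n)^+d\mu\le\int(\Phi-n)^+dp\to0$. Truncating $W$ at $\pm n$ therefore exhibits $\mu\mapsto\int W\,d\mu$ as a uniform limit of upper semicontinuous functions. ∎

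In the next lemma and in Appendices D and E, $p$ has compact support and a density on an affine subspace $V$, which we identify with $\mathbb R^m$. We let $\Omega$ be the interior in $V$ of the convex hull of its support. Then $p(\Omega)=1$, and so $A\in\Omega$ almost surely. Part (b) below is a version of the duality of Dworczak and Kolotilin (2024).

**Lemma B.3.** *(a) A sequence of non-negative convex functions on $\Omega$ with bounded $p$-integrals has a locally uniformly convergent subsequence.*

*(b) If $w$ is bounded and upper semicontinuous on $\overline\Omega$, there is a convex $\psi:\Omega\to\mathbb R$ with $\psi\ge w$ and $\int\psi\,dp=\max_{\mu\preceq p}\int w\,d\mu$.*

*Proof.* (a) A convex $\chi$ is at least $\chi(x)$ on the part of $\Omega$ in some closed half-space with $x$ on its boundary. For $x\in\Omega$, the mass of such a half-space is a positive continuous function of its unit normal, so it is bounded below. Hence the sequence is pointwise bounded, and Theorem 10.9 of Rockafellar (1970) applies.

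(b) Apply the minimax theorem to $\int(w-f)\,d\mu+\int f\,dp$, with $\mu$ a probability measure on $\overline\Omega$ and $f$ convex on $V$. It shows that the maximum equals the infimum of $\int f\,dp$ over convex $f$ with $f\ge w$ on $\overline\Omega$. A minimizing sequence is bounded below, so by (a) it has a limit point $\psi$. Fatou's lemma gives one inequality and Jensen's inequality gives the other. ∎

## C What Does the Benign Index Count?

**Proposition C.1.** *Suppose that, on an open set $Q$, $W$ is a locally uniform limit of $C^2$ functions whose Hessians have at most $k$ positive eigenvalues. Then $\kappa_W\le k$ on $Q$. If $W\in C^2$, then $\kappa_W(a)=\limsup_{b\to a}n_+(b)$.*

*Proof.* Suppose $(\sigma,\pi)$ is a benign $d$-disc centered at $a\in Q$ with $d>k$. Shrink it so that $\sigma(B)$ lies in an open ball $N=B_r(a)$ with $\overline N\subset Q$. Put $\Gamma=\sigma(\partial B)$ and $\Pi=\pi^{-1}(0)\cap\overline N$.

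The lower boundary of the compact set $\operatorname{conv}\{(x,W(x)):x\in\Gamma\}$ defines a proper closed convex function, equal to $+\infty$ outside $\operatorname{conv}\Gamma$. By (1), it exceeds $W$ on $\Pi$. So for each $b\in\Pi$ there is an affine function strictly below $W$ on $\Gamma$ and strictly above $W$ at $b$. By compactness, finitely many of these suffice. Mollifying their maximum gives a smooth convex $f$ with
$$f-W<0\ \text{ on }\Gamma,\qquad f-W>0\ \text{ on }\Pi .$$
These inequalities persist when $W$ is replaced by a close $C^2$ approximant $W_1$ with at most $k$ positive eigenvalues. On $N$ define
$$u=f+\frac{\varepsilon}{r^2-|x-a|^2}-W_2+\lambda .$$
Here $\varepsilon>0$ is small, $W_2$ is smooth and sufficiently $C^2$-close to $W_1$, and $\lambda$ is a small affine function.

Then $u<0$ on $\Gamma$, $u>0$ on $\Pi\cap N$, $D^2u\ge-D^2W_1$, and $u$ has compact sublevel sets. By Sard's theorem we may choose $\lambda$ so that $u$ is a Morse function with regular value $0$. All its critical points have index at most $k$.

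Choose a regular value $c>0$ with $\sigma(B)\subset\{u\le c\}$. Up to homotopy, $\{u\le c\}$ is obtained from $\{u\le0\}$ by attaching cells of dimension at most $k<d$ (Milnor, 1963, §3). Hence the middle group in
$$H_d(B,\partial B)\xrightarrow{\sigma_*}H_d(\{u\le c\},\{u\le0\})\xrightarrow{\pi_*}H_d(\mathbb R^d,\mathbb R^d\setminus\{0\})$$
vanishes. But $\pi\circ\sigma$ is the inclusion, so the composition is an isomorphism of non-zero groups. This contradiction proves the first claim.

For $W\in C^2$ it follows that $\kappa_W(a)\le\limsup_{b\to a}n_+(b)$. Conversely, $W$ is strictly convex on a small flat disc through $b$ parallel to the positive eigenspace of $D^2W(b)$. Together with the orthogonal projection onto it, this is a benign $n_+(b)$-disc. ∎

## D Properties of Pools

In this appendix $w:V\to[-\infty,\infty)$ is upper semicontinuous, definable, and finite exactly on a compact set. For a compact set $K$, we write $\kappa_K$ for the index of the function equal to $0$ on $K$ and $-\infty$ elsewhere. For this function, (1) simply says that $b\notin K$.

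### D.1 Tangent Planes of a Tame Score

Let $\mathrm{Aff}\cong\mathbb R^{m+1}$ be the space of affine functions on $V$. For $\ell\in\mathrm{Aff}$, let
$$\Lambda_\ell=\{z:\ w(z)=\ell(z),\ \ w(z')\le\ell(z')+o(|z'-z|)\text{ as }z'\to z\}.$$
A *section* over $\Sigma\subset\mathrm{Aff}$ is a $C^1$ map $\zeta:\Sigma\to V$ with $\zeta(\ell)\in\Lambda_\ell$ for all $\ell\in\Sigma$.

**Lemma D.1.** *$\mathrm{Aff}$ has a finite partition into embedded $C^2$ submanifolds $\Sigma$ with the following properties.*

*(a) For $\ell\in\Sigma$ there is a continuous $h:\Lambda_\ell\times\Sigma\to V$ such that each $h(\cdot,\ell')$ is a bijection onto $\Lambda_{\ell'}$ and $h(\cdot,\ell)$ is the identity.*

*(b) For $\ell\in\Sigma$, every point of $\Lambda_\ell$ is the value at $\ell$ of a section over $\Sigma$. Some countable family of sections has values dense in $\Lambda_\ell$ for every $\ell\in\Sigma$.*

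*(c) For $\ell\in\Sigma$, every affine function in the tangent space $T_\ell\Sigma$ vanishes on $\Lambda_\ell$.*

*Proof.* The set $\Lambda=\{(\ell,z):z\in\Lambda_\ell\}$ is definable. We use two standard theorems (van den Dries, 1998, Chapters 7 and 9; van den Dries and Miller, 1996, §4).

Hardt's triviality theorem partitions $\mathrm{Aff}$ into finitely many definable sets, over each of which $\Lambda\to\mathrm{Aff}$ is a trivial topological bundle. This gives (a), also for any refinement.

The $C^2$ cell decomposition theorem provides a refinement into cells $\Sigma$ over which $\Lambda$ is a finite union of cells. Each of these is obtained from $\Sigma$ by successively taking the graph of a $C^2$ function or the band between two such functions. The bands have finite ends because $z$ is bounded. So each cell is diffeomorphic over $\Sigma$ to some $\Sigma\times(0,1)^e$. Fixing the second coordinate gives the sections in (b), and rational values give the countable family.

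For (c), take a section $\zeta$ and a $C^1$ curve $\ell_s$ in $\Sigma$ with $\ell_0=\ell$. Put $z_s=\zeta(\ell_s)$. Then $\ell_s(z_s)=w(z_s)\le\ell_0(z_s)+o(|s|)$ for both signs of $s$. Hence $\dot\ell_0(z_0)=0$. ∎

### D.2 Revealing a Face Lowers the Index

Let $\psi:\Omega\to\mathbb R$ be convex and $p$-integrable, with $\psi\ge w$ on $\Omega$. Let $(A,X)$ satisfy
$$X\sim p,\qquad\mathbb E[X|A]=A,\qquad\mathbb E[w(A)]=\mathbb E[\psi(X)].\tag{3}$$
Where $\psi$ is differentiable, let $q(x)$ be its gradient and $\ell_x$ its tangent affine function. For a value $\ell$ of $\ell_X$, let $p_\ell$ be the conditional law of $X$, and put
$$F=\{x\in\Omega:\psi(x)=\ell(x)\},\qquad j(\ell)=m-\dim F,$$
$$K_\ell=\overline{\{z\in\operatorname{aff}F:w(z)=\ell(z)\}}.$$
The set $K_\ell$ is compact and definable. Since $w\le\ell$ on $F$ and $w$ is upper semicontinuous, a point $z\in\operatorname{ri}F$ lies in $K_\ell$ exactly when $w(z)=\ell(z)$.

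**Proposition D.2.** *Almost surely, $\psi$ is differentiable at $A$, $\ell_A=\ell_X$, and $A\in K_\ell\cap\operatorname{ri}F$ for $\ell=\ell_X$. For each $j$, the law of $q(X)$ on $\{j(\ell_X)=j\}$ is $j$-rectifiable. For almost every $\ell$:*

*(a) $p_\ell$ is carried by $\operatorname{ri}F$, has a density on $\operatorname{aff}F$, and has a splitting with means in $K_\ell$;*

*(b) $\kappa_w(a)\ge j(\ell)+\kappa_{K_\ell}(a)$ for every $a\in K_\ell\cap\operatorname{ri}F$;*

*(c) if $w$ is $C^2$ near such a point $a$, then $D^2w(a)$ has exactly $j(\ell)$ positive eigenvalues.*

*Proof.* By Alexandrov's theorem there is a Borel set $\Omega_2\subset\Omega$ of full measure at whose points $\psi$ has a second-order expansion with Hessian $H_x\ge0$, and $q(y)=q(x)+H_x(y-x)+o(|y-x|)$ for $y\in\Omega_2$.

**Step 1: Complementary slackness.** Let $\rho_a$ be the law of $X$ given $A=a$. By (3) and Jensen's inequality, for almost every $a$ we have $w(a)=\psi(a)=\int\psi\,d\rho_a$. Also $\rho_a(\Omega_2)=1$.

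An affine function supporting $\psi$ at $a$ therefore agrees with $\psi$ at $\rho_a$-almost every $x$, and so equals $\ell_x$. In particular it is unique. Thus $\psi$ is differentiable at $A$, $\ell_A=\ell_X$, and $A\in\Lambda_{\ell_X}\cap K_{\ell_X}$. Conditioning on $\ell_A=\ell$, the measures $\rho_A$ form a splitting of $p_\ell$ with means in $K_\ell$.

**Step 2: A quadratic inequality.** If $a=\alpha x+(1-\alpha)x'$ with $x,x'\in F$ and $\alpha\in(0,1)$, then $(\ell-\ell_y)(x')\ge0$ gives
$$(\ell-\ell_y)(a)\ge\alpha\,(\ell-\ell_y)(x)\qquad(y\in\Omega_2).\tag{4}$$
A mean lies in the relative interior of the convex hull of the support. So such a representation exists for almost every realization $(a,x)$ of $(A,X)$.

Let $\Sigma$ contain $\ell=\ell_x$. By Lemma D.1(c), the $C^2$ function $\ell'\mapsto\ell'(a)$ on $\Sigma$ is critical at $\ell$. Hence $(\ell-\ell')(a)=O(\|\ell-\ell'\|^2)$ for $\ell'\in\Sigma$ near $\ell$. Moreover, $\ell_x-\ell_y$ vanishes somewhere on $[x,y]$ and $\Omega$ is bounded, so
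$$\|\ell_x-\ell_y\|\le C_\Omega|q(x)-q(y)|.\tag{5}$$
Together with (4), this shows that for $p$-almost every $x$ there is an integer $n$ such that
$$\psi(x)-\ell_y(x)\le n\,|q(x)-q(y)|^2\tag{6}$$
whenever $y\in\Omega_2$, $\ell_y\in\Sigma$ and $|y-x|<1/n$.

For fixed $n$, this condition is relatively closed in $\{x\in\Omega_2:\ell_x\in\Sigma\}$. Cutting into sets of small diameter, we cover $p$-almost all of $\Omega$ by countably many Borel sets $G$. On each $G$, all the $\ell_x$ lie in one $\Sigma$, and (6) holds for all $x,y\in G$ with one $n$.

**Step 3: The dimension of a face.** Let $x\in G$ be a density point of $G$. We claim that every limit $u$ of vectors
$$\frac{q(x)-q(y_i)}{\delta_i},\qquad y_i\in G,\quad y_i\to x,\quad\delta_i=|q(x)-q(y_i)|>0,$$
lies in the range of $H_x$.

Take any $v\in\ker H_x$. By density there are points $x_i=x+\delta_iv+o(\delta_i)$ in $G$, and $q(x_i)=q(x)+o(\delta_i)$. By (6),
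$$n\delta_i^2(1+o(1))\ge\psi(x_i)-\ell_{y_i}(x_i)\ge(\ell_x-\ell_{y_i})(x_i)\ge(q(x)-q(y_i))\cdot(x_i-x).$$
Dividing by $\delta_i^2$ gives $u\cdot v\le n$. This holds for all $v\in\ker H_x$, so $u\perp\ker H_x$, as claimed.

From a fixed countable dense family of subspaces, choose $R$ of dimension $r=\operatorname{rank}H_x$ close to the range of $H_x$. Let $P_R$ be the orthogonal projection onto $R$. Then $P_RH_x$ has rank $r$. By the claim, there is an integer $n'$ such that
$$|q(y)-q(x)|\le\min\{n'|y-x|,\ 2|P_R(q(y)-q(x))|\}$$
for all $y\in G$ with $|y-x|<1/n'$. For fixed $R$ and $n'$, these are Borel conditions on $x$.

Sort the points by $(G,R,n')$ and cut again. We obtain a countable Borel partition $(G_i)$ of $p$-almost all of $\Omega$. On each $G_i$, the map $e=P_Rq$ is Lipschitz, and $e(x)$, $q(x)$ and $\ell_x$ are Lipschitz functions of one another, by (5).

A Lipschitz extension of $e$ has derivative $P_RH_x$, which is onto $R$, at almost every point of $G_i$. By the coarea formula, on $\{X\in G_i\}$ the variable $e(X)$ has a density on $R$. By the same formula, the conditional law of $X$ given $e(X)$ is absolutely continuous with respect to $\mathcal H^{m-r}$.

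This conditional law is carried by $F$. On the other hand, $\psi$ is affine on $F$, so $F\subset x+\ker H_x$, a space of dimension $m-r$. Consequently, for almost every $x\in G_i$,
$$\operatorname{aff}F=x+\ker H_x,\qquad j(\ell_x)=r.\tag{7}$$
The measure $p_\ell$ is a countable mixture of these conditional laws, and the relative boundary of $F$ is null in $\operatorname{aff}F$. This proves (a), and hence $A\in\operatorname{ri}F$. On $\{X\in G_i\}$, the point $q(X)$ lies on a Lipschitz graph over $R$ and its projection has a density. This proves rectifiability.

**Step 4: A smooth model of the nearby faces.** Fix $\ell=\ell_x\in\Sigma$, where $x$ is a density point of $G$ satisfying (7), and write $j=j(\ell)$.

An affine function supporting $\psi$ at a point of $\operatorname{ri}F$ agrees with $\ell$ on $F$. It therefore supports $\psi$ at $x$, and equals $\ell$. So $\psi$ is differentiable on $\operatorname{ri}F$, and
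$$K_\ell\cap\operatorname{ri}F\subset\Lambda_\ell.\tag{8}$$
For $v\in V$, choose $y_s=x+sv+o(s)$ in $G$, and put $\lambda_v(z)=H_xv\cdot(z-x)$. As $s\downarrow0$,
$$\ell_{y_s}=\ell+s\lambda_v+o(s),\qquad(\ell-\ell_{y_s})(x)=\tfrac12s^2\,v\cdot H_xv+o(s^2).\tag{9}$$
By (7), the $\lambda_v$ form the $j$-dimensional space $T$ of affine functions that vanish on $F$. By (9), $T\subset T_\ell\Sigma$. Lemma D.1(c) then gives
$$\Lambda_\ell\subset\operatorname{aff}F.\tag{10}$$

Now fix any $a\in K_\ell\cap\operatorname{ri}F$. The function $\ell'\mapsto\ell'(a)$ on $\Sigma$ is critical at $\ell$, so it has a well-defined Hessian there. Since $a\in\operatorname{ri}F$, (4) holds for some $\alpha>0$. By (9), the value of this Hessian on $\lambda_v$ is at most $-\alpha\,v\cdot H_xv$. It is therefore negative definite on $T$.

Choose a $C^2$ map $t\mapsto\ell^t\in\Sigma$, defined near $0\in\mathbb R^j$, with $\ell^0=\ell$ and with derivative at $0$ onto $T$. Put $g(z,t)=\ell^t(z)$. Then $\partial_t^2g(a,0)$ is negative definite, and $\partial_tg(z,0)=0$ exactly when $z\in\operatorname{aff}F$.

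By the implicit function theorem, there are closed balls $N$ about $a$ and $B'$ about $0$, with $N\cap\operatorname{aff}F\subset\operatorname{ri}F$, such that the following holds. For $z\in N$, the function $g(z,\cdot)$ is strictly concave on $B'$ and has a unique critical point $\vartheta(z)$ there, continuous in $z$. Moreover, $\vartheta(z)=0$ exactly when $z\in\operatorname{aff}F$.

If $t\in B'$ and $z\in\Lambda_{\ell^t}\cap N$, then $\partial_tg(z,t)=0$ by Lemma D.1(c). Therefore
$$\vartheta(z)=t,\qquad w(z)=g(z,t)\ge g(z,0)=\ell(z),\quad\text{strictly if }t\ne0.\tag{11}$$

**Step 5: Proof of (b).** Points of $K_\ell$ near $a$ also lie in $\operatorname{ri}F$. It therefore suffices to turn a benign $d$-disc $(\sigma,\pi)$ for $K_\ell$ centered at $a$ into a benign $(d+j)$-disc for $w$ centered at $a$.

Using (8) and Lemma D.1(a), define
$$\tilde\sigma(y,t)=h(\sigma(y),\ell^t)$$
on a closed ball $\tilde B\subset\mathbb R^{d+j}$, so small that $t\in B'$ and both $\sigma(y)$ and $\tilde\sigma(y,t)$ lie in $N$. By (11), $\vartheta(\tilde\sigma(y,t))=t$. Hence $\tilde\sigma$ is injective, and it meets $\operatorname{aff}F$ only at $t=0$, where it equals $\sigma$.

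Define $\pi'=\pi$ on $\operatorname{aff}F$ and $\pi'(\tilde\sigma(y,t))=y$. This is a well-defined continuous map on the closed set $\operatorname{aff}F\cup\tilde\sigma(\tilde B)$. Extend $\pi'$ and $\vartheta$ by Tietze's theorem and set $\tilde\pi=(\pi',\vartheta)$. Then $\tilde\pi\circ\tilde\sigma$ is the identity.

Let $b=\sum\alpha_iz_i$ be a convex combination of points $z_i=\tilde\sigma(y_i,t_i)$ with positive weights, $\tilde\pi(b)=0$, and some $(y_i,t_i)\ne0$. Since $b\in N$ and $\vartheta(b)=0$, we have $b\in\operatorname{ri}F$, and then $\pi(b)=0$. By (11),
$$w(b)\le\ell(b)=\sum\alpha_i\ell(z_i)\le\sum\alpha_iw(z_i).$$
If some $t_i\ne0$, the second inequality is strict. Otherwise $b\notin K_\ell$, because $(\sigma,\pi)$ is benign, and the first inequality is strict. This proves (b).

**Step 6: Proof of (c).** The restriction of $w-\ell$ to $F$ has an interior maximum at $a$. So $D^2w(a)$ has at most $j$ positive eigenvalues.

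Take a section $\zeta$ with $\zeta(\ell)=a$, and put $z(t)=\zeta(\ell^t)$. Then $\nabla w(z(t))=\nabla\ell^t$ and $\partial_tg(z(t),t)=0$. Differentiating both identities at $0$ gives
$$Dz(0)^\top D^2w(a)\,Dz(0)=-\partial_t^2g(a,0).$$
The right side is a positive definite $j\times j$ matrix, so there are at least $j$ positive eigenvalues. ∎

## E How Much Must Be Revealed Inside a Pool?

Once the face is known, optimality requires only that the means lie in $K_\ell$. This constraint can force further information to be revealed. The next result bounds how much.

**Proposition E.1.** *Let $K\subset V$ be compact and definable, and suppose $p$ has a splitting with means in $K$. Then $p$ has a splitting into diffuse measures $\rho$ with*
$$\bar\rho\in K,\qquad\dim V-\dim\rho\le\kappa_K(\bar\rho).$$

*Proof.* We use induction on $\dim\operatorname{aff}K$, for all $V$ and $p$ at once. If $K$ is a point, the trivial splitting works.

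Translate so that $\bar p=0$. Let $A\in K$ satisfy $\mathbb E[X|A]=A$, and let $S\subset\operatorname{aff}K$ be the linear span of the support of $A$. Benign discs for $K\cap S$ are benign for $K$, since their convex hulls stay in $S$. We may therefore replace $K$ by $K\cap S$ and assume $\operatorname{aff}K=S\neq\{0\}$.

**Case 1: for some $s>1$, a law $\mu\preceq p$ is carried by $sK$.** Let $sA'$ have this law. Cut $K$ into finitely many Borel pieces of diameter at most $\delta$, and let $M$ be the conditional mean of $A'$ given its piece. By Carathéodory's theorem there is a variable $A''=M+\xi$ with finitely many values, all in $K$, such that $\mathbb E[\xi]=0$ and $|\xi|\le\delta$.

Jensen's inequality gives $sM\preceq X$. For small $\delta$, Lemma B.1(a) gives $\frac{s}{s-1}\xi\preceq X$. Since
$$A''=\tfrac1s\,(sM)+\left(1-\tfrac1s\right)\tfrac{s}{s-1}\,\xi,$$
convexity yields $A''\preceq X$. So $p$ is a finite mixture of measures with means in $K$. Each has a density on $V$, as required.

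**Case 2: there is no such $s$.** Apply Lemma B.3(b) to $\mathbf 1_{sK}-1$. The maximum is attained and negative. We obtain a convex $\psi_s$ with $\psi_s\ge0$ on $sK\cap\Omega$ and $\psi_s(0)\le\int\psi_s\,dp<0$. Rescale it so that $\psi_s(0)=-1$, and write
$$\psi_s(x)=\chi_s(x)+v_s\cdot x-1,\qquad\chi_s\ge0,\quad\chi_s(0)=0,\quad\int\chi_s\,dp<1.$$
Replace $v_s$ by its projection onto $S$. This changes neither the values of $\psi_s$ on $sK$ nor its integral.

By Lemma B.3(a), the $\chi_s$ converge locally uniformly along a sequence $s\downarrow1$. The $v_s$ are bounded along this sequence. Otherwise a limit $v\in S$ of $v_s/|v_s|$ would satisfy $v\cdot z\ge0$ on $K\cap\Omega$. Since $\mathbb E[A]=0$, this would force $v\cdot A=0$ almost surely, contrary to the definition of $S$.

Passing to a further subsequence and using Fatou's lemma, we get a convex $\psi$ with
$$\psi(0)=-1,\qquad\psi\ge0\text{ on }K\cap\Omega,\qquad\int\psi\,dp\le0.$$
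Then $0\le\mathbb E[\psi(A)]\le\mathbb E[\psi(X)]\le0$. So (3) holds with $w$ equal to $0$ on $K$ and $-\infty$ elsewhere, and Proposition D.2 applies.

Every tangent function $\ell$ of $\psi$ has $\ell(0)\le-1$. Hence $K_\ell\subset S\cap\{\ell=0\}$ has smaller affine dimension than $K$. By Proposition D.2(a), the induction hypothesis applies to $p_\ell$ and $K_\ell$ in $\operatorname{aff}F$. The resulting diffuse posteriors are carried by $\operatorname{ri}F$, so their means lie in $K_\ell\cap\operatorname{ri}F\subset K$. By Proposition D.2(b),
$$\dim V-\dim\rho\le j(\ell)+\kappa_{K_\ell}(\bar\rho)\le\kappa_K(\bar\rho).$$
Combining these splittings over $\ell$ completes the proof. ∎

## F Proof of Theorem 4.2

**Reduction to compact support.** Take an optimal splitting, which exists by Lemma B.2, and compact polytopes $P_n$ whose interiors increase to $\mathcal X$. By Lemma B.1(b), we may refine the splitting, without changing the law of $A$, so that each posterior is supported in some $P_n$.

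Group the posteriors by the least such $n$. Each group of positive weight is a splitting of a measure $p_n\ll p$. It is optimal for $p_n$, since otherwise the whole splitting could be improved. The conclusions of (i), (iii) and (iv) survive countable mixtures. For these parts we may therefore assume that $p$ is supported in a compact polytope $P\subset\mathcal X$.

Let $w=W$ on $P$ and $w=-\infty$ elsewhere, and take $\psi$ from Lemma B.3(b). Every optimal autoencoder satisfies (3), and $\kappa_w=\kappa_W$ on $\Omega$.

**Part (i).** Apply Proposition E.1 to $p_\ell$ and $K_\ell$, and combine the splittings. Each resulting posterior $\rho$ is diffuse and carried by $\operatorname{ri}F$, with mean in $K_\ell\cap\operatorname{ri}F$. Thus
$$\int\psi\,d\rho=\ell(\bar\rho)=W(\bar\rho).$$
So the splitting has value $\int\psi\,dp$ and is optimal. By Proposition D.2(b),
$$L-\dim\rho\le j(\ell)+\kappa_{K_\ell}(\bar\rho)\le\kappa_W(\bar\rho).$$

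**Part (ii).** The formula for $\kappa_W$ is Proposition C.1. Suppose a posterior has $L-\dim\rho<n_+(\bar\rho)$. Then some $v$ parallel to $\operatorname{aff}\rho$ has $v\cdot D^2W(\bar\rho)v>0$. By Lemma B.1(a), $\rho$ splits into two measures with means $\bar\rho\pm\varepsilon v$. For small $\varepsilon$ this strictly raises the score. Such posteriors therefore have probability zero in any optimal splitting.

**Part (iii).** The function $\psi-W$ has an interior minimum at $A$, so $\nabla W(A)=q(A)=q(X)$. By Proposition D.2(c), $n_+(A)=j(\ell_X)$. The claim now follows from the rectifiability statement in Proposition D.2.

**Part (iv).** By Step 3 of Proposition D.2, almost all $\ell$ with $j(\ell)=j$ lie in countably many Lipschitz images of subsets of $\mathbb R^j$. Apply to them the countably many sections of Lemma D.1(b), which are locally Lipschitz. The resulting points lie in a set $Y_j$ that is a countable union of Lipschitz images of $\mathbb R^j$.

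Let $\rho$ be a posterior constructed in (i) whose mean $a$ lies in $\mathcal R$. Then $j:=j(\ell)=n_+(a)=\kappa_W(a)$, so $\operatorname{aff}\rho=\operatorname{aff}F$.

We claim that $K_\ell$ coincides with an affine subspace near $a$. The positive eigenspace $E$ of $D^2W(a)$ is complementary to $\operatorname{aff}F-a$, on which the Hessian is non-positive. For $z\in F$ near $a$, let $\widetilde W(z)$ be the minimum of $(W-\ell)(z+v)$ over $v$ in a small ball of $E$ about $0$.

The minimand is strictly convex in $v$, and its minimizer $v(z)$ is analytic by the implicit function theorem. The Hessian of $\widetilde W$ is the Schur complement of the $E$-block of $D^2W(z+v(z))$. That block accounts for all $j$ positive eigenvalues, because $a\in\mathcal R$. So $\widetilde W$ is concave.

We have $\widetilde W(z)\le(W-\ell)(z)\le0$, so the zeros of $\widetilde W$ lie in $K_\ell$. Conversely, if $z\in K_\ell$ is near $a$, then $\nabla(W-\ell)(z)=0$ by (8). Hence $v(z)=0$ and $\widetilde W(z)=0$. Thus, in a small ball about $a$, the set $K_\ell$ is convex and is the zero set of an analytic function. That function vanishes on a relatively open part of the affine hull of this convex set, and hence on all of that hull within the ball. This proves the claim.

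By (8) and (10), $K_\ell$ and $\Lambda_\ell$ agree near $a$. So $Y_j\cap K_\ell$ is dense in this affine subspace near $a$. It follows that $a$ is a convex combination of finitely many points of $Y_j\cap K_\ell\cap\operatorname{ri}F\cap\mathcal R$, as close to $a$ as we like.

Use Lemma B.1(a) to split $\rho$ into equivalent measures with these means. This preserves the score, diffuseness, and the equality $d=n_+=\kappa_W$. After this refinement, $A\in Y_j$ on $\{A\in\mathcal R,\ n_+(A)=j\}$. Finally, $\nabla W$ is locally Lipschitz, so it maps $\mathcal H^j$-null sets to $\mathcal H^j$-null sets. By (iii), the law of $A$ on this event is absolutely continuous with respect to $\mathcal H^j$. ∎

**Proof of Corollary 4.3.** Assumption 4.1 holds on an open convex neighborhood of the support with compact closure in $\mathcal X$. The upper bound then follows from (2). The set where $n_+$ is maximal is open. For $p$ uniform on a small ball in it, every optimal autoencoder has $d\ge\max n_+$. ∎

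## G Examples

### G.1 The Limsup Is Needed

This is a boundary case of the spherical example of MXD. Let $X$ be standard Gaussian, $\beta=\mathbb E|X|$, and $W(a)=-(|a|^2-\beta^2)^2$. The code $X/|X|$ attains the value $0$, so every optimizer has $|A|=\beta$. Equality in $\mathbb E|A|\le\mathbb E|X|$ forces almost every posterior onto a ray. Hence $d\ge L-1$. Here $n_+(A)=0$, while $n_+=L-1$ just inside the sphere.

### G.2 A Linear Encoder with Fractal Reconstructions

On $\mathbb R^4$, let $W(a)=a_1^2-f(a)^2$ with $f(a)=a_4-a_2^2+a_3^2$. Then
$$D^2W=2e_1e_1^\top-2\nabla f\nabla f^\top-2fD^2f,$$
so $n_+\le2$. Let $X_1,X_2,U,U'$ be independent and uniform on $[-1,1]$. For a continuous function $g$, put
$$X_3=g(X_1)+U,\qquad X_4=X_2^2-g(X_1)^2+U'.$$
The code $(X_1,X_2)$ attains the upper bound $\mathbb E[X_1^2]$. Every optimizer therefore has $A_1=X_1$ and $f(A)=0$. Taking expectations gives
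$$\mathbb E[A_2^2]-\mathbb E[A_3^2]=\mathbb E[X_2^2]-\mathbb E[g(X_1)^2].$$
Since $A_2=\mathbb E[X_2|Z]$ and $\mathbb E[A_3|X_1]=g(X_1)$, Jensen's inequality forces $A_2=X_2$ and $A_3=g(X_1)$.

Take $g$ to be a typical Brownian path. The law of $(X_1,g(X_1))$ has finite $s$-energy for $s<3/2$ (Mörters and Peres, 2010, Chapter 4). Integrating over $X_2$ shows that the law of $A$ has finite $(s+1)$-energy. It therefore vanishes on every set of Hausdorff dimension $2$, although latent dimension $2$ is optimal.

### G.3 A Smooth Score: Proof of Theorem 4.4

Let $\mathcal C\subset[0,1]$ be a Cantor set of positive measure, and put
$$K=\{(y,|y|^2):y\in\mathcal C^{L-1}\}.$$
We first construct a smooth $u\ge0$ with zero set $K$ whose Hessian has at most one negative eigenvalue everywhere.

Fix a smooth $\theta$ that vanishes on $(-\infty,0]$ and has $\theta',\theta''>0$ on $(0,\infty)$. Fix a smooth $\chi\ge0$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Enumerate as $s_0,s_1,\dots$ the functions $x_i-c$, where $i<L$ and $c$ runs through a countable dense subset of $\mathbb R\setminus\mathcal C$.

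We build sets $U_n\supset K$ and functions $f_n\in C^\infty(U_n)$ and $u_n\in C^\infty(\mathbb R^L)$ with the following properties.

1. $U_n$ is a finite disjoint union of bounded open convex sets, on which $s_0,\dots,s_{n-1}$ have no zeros.
2. $D^2f_n>0$, $f_n<0$ on $K$, and $\{f_n\le c\}$ is compact for each $c<1$.
3. $u_n\ge0$ has zero set $\{f_n\le0\}$. Its Hessian has at most one negative eigenvalue everywhere, and is positive definite on $U_n\cap\{f_n>0\}$.

Property 3 implies $D^2u_n\ge0$ on $U_n$, since zeros are minima. Start with $f_0=|x|^2-r^2$ for a large $r$, $U_0=\{f_0<1\}$ and $u_0=\theta(|x|^2-r^2)$.

Given stage $n$, define $g\ge f_n$ on each component $O$ of $U_n$. If $O$ misses $K$, add a constant to $f_n$ so that $g\ge1$. Otherwise pick $c_O\in K\cap O$, put $r_O=\operatorname{diam}(K\cap O)+\frac1{n+1}$, and set
$$g=f_n+Me^{-Ms_n^2}+\big(|x-c_O|/r_O\big)^{2M}.$$
For a large integer $M$, we have $g<0$ on $K\cap O$, and $g<1$ implies both $Ms_n^2>\frac12$ and $|x-c_O|<2r_O$. The middle term is convex on each of the two half-spaces where $Ms_n^2>\frac12$. Hence $U_{n+1}=\{g<1\}$ and $f_{n+1}=g|_{U_{n+1}}$ satisfy properties 1 and 2.

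Define
$$u_{n+1}=u_n+\varepsilon_n\,\chi(f_n)\,\theta(g).$$
The added term has compact support in $U_n$. Choose $\varepsilon_n>0$ so small that its $C^n$ norm is at most $2^{-n}$ and that $D^2u_{n+1}>0$ on the compact set $\{\frac13\le f_n\le\frac23\}$. Outside $\{f_n\le\frac23\}$ nothing changes. On $\{f_n<\frac13\}$,
$$D^2u_{n+1}\ge\varepsilon_n\theta'(g)\,D^2g.$$
The matrix $D^2g$ is positive definite plus a term of rank at most one, and it is positive definite on $U_{n+1}$. The zero set of $u_{n+1}$ is $\{g\le0\}$. So property 3 holds.

The $u_n$ increase to a smooth limit $u$, with convergence of all derivatives. Its Hessian has at most one negative eigenvalue. Its zero set is $\bigcap_n\{f_n\le0\}$, which contains $K$. By property 1, the radii $r_O$ tend to zero uniformly, so the zero set equals $K$.

Now let $W=-u$ and $X=(Y,|Y|^2+U)$, where $Y$ is uniform on $\mathcal C^{L-1}$ and $U$ is independent and uniform on $[-1,1]$. The code $Y$ attains the value $0$, so every optimizer has $A\in K$. Writing $A=(A',A_L)$, we get
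$$\mathbb E|A'|^2=\mathbb E[A_L]=\mathbb E[X_L]=\mathbb E|Y|^2.$$
Since $A'=\mathbb E[Y|Z]$, this forces $A'=Y$. Almost every posterior thus lies on a vertical line, and $d\ge L-1$. ∎
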